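# Unbounded variation and sufficiency of the stochastic maximum principle in nonconvex control problems with additive Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the stochastic maximum principle is sufficient for global optimality without convexity in the state. The noise is an additive Lévy process $L$, the control acts on the drift and has compact range, and the data are bounded with two bounded derivatives. The cost may contain additive convex functions of finitely many moments of the state. When the drift is parallel to a fixed vector $e$, we answer the question for every Lévy process, with no convexity in the state or the control. The principle is sufficient for all such problems if and only if $\xi\cdot L$ has unbounded variation whenever $\xi\cdot e\neq0$. For drifts in arbitrary directions, we assume a convex control set, a drift affine in the control and a running cost strongly convex in the control. We then prove sufficiency under a geometric condition on the Lévy measure. For rotation invariant and stable-like Lévy measures this again gives an exact criterion, namely unbounded variation in every direction.

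MSC subject classifications: 93E20; 60G51; 60H10; 35R09

Keywords: Stochastic maximum principle; Sufficient conditions; Lévy process; Unbounded variation; Mean-field control problem

## 1. INTRODUCTION

We consider the controlled equation

$$dx_t=b(t,x_t,u_t)\,dt+dL_t,\qquad x_0\in\mathbb R^n, \tag{1.1}$$

where $L$ is a Lévy process, and the cost

$$J(u)=\mathbb E\left[\int_0^T f(t,x_t,\mathbb E[\varphi(x_t)],u_t)\,dt+g(x_T,\mathbb E[\eta(x_T)])\right]. \tag{1.2}$$

According to the stochastic maximum principle, an optimal control minimizes a Hamiltonian along an adjoint process. We call a control with this property an *extremal*. To solve a problem by this method, one must also know that an extremal is optimal.

Necessary conditions for systems with jumps were obtained by Tang and Li [19], and sufficient conditions by Framstad, Øksendal and Sulem [10]. Mean-field diffusions are treated in [2,3]. Chighoub and Mezerdi [4] proved both kinds of conditions for jump diffusions with the cost (1.2). These sufficiency theorems assume that the Hamiltonian and the terminal cost are convex in the state. They hold equally well without noise, and they exclude most nonlinear dynamics.

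Nondegenerate Brownian noise can replace this assumption. If the minimizer of the Hamiltonian is Lipschitz, the forward-backward system has only one solution, by the four step scheme of Ma, Protter and Yong [14] and the work of Delarue [7]. See [15,16] for less regular coefficients.

For pure jump noise, the closest results concern regularity of nonlocal equations. The fractional Laplacian of order $\alpha$ regularizes Hamilton–Jacobi equations if $\alpha>1$ [9] or $\alpha=1$ [18], whereas the fractal Burgers equation develops shocks if $\alpha<1$ [1,11]. For the one-dimensional Burgers equation with regular symmetric kernels, Dabkowski, Kiselev, Silvestre and Vicol [6] found the exact integral condition that prevents shocks. In probabilistic terms, it is unbounded variation.

We show that unbounded variation governs the sufficiency of the maximum principle far beyond that setting. For bounded $C^2$ data, a compact control set and additive convex mean-field terms, our results are as follows.

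1. If $b$ is parallel to a fixed vector $e$, then all extremals of all such problems are optimal if and only if $\xi\cdot L$ has unbounded variation whenever $\xi\cdot e\ne0$ (Theorem 3.1). This covers every one-dimensional problem of this type. No convexity in the state or the control is assumed, and $L$ need not have symmetry, moments or a density.
2. For general $b$, suppose that the control set is convex, $b$ is affine in the control and $f$ is strongly convex in it. Under a geometric condition (L) on the noise, there is a unique optimal control. Moreover, the suboptimality of any control is at most a constant times its defect in the minimum condition (Theorem 3.6).
3. For the problems in item 2 with a rotation invariant or stable-like Lévy measure, sufficiency always holds if and only if every nonzero projection of $L$ has unbounded variation (Theorem 4.1).

The four step scheme does not apply to item 1, since the forward-backward system is discontinuous and its decoupling field is only known to be continuous. We use instead a comparison argument based on a logarithmic inf-convolution. For item 2 we use the modulus of continuity method of Kiselev, Nazarov and Volberg [12], with a lower bound for the dissipation in the spirit of Constantin and Vicol [5]. Our bound comes from integrating a gradient along curves, which allows singular and nonsymmetric Lévy measures.

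Section 2 contains the assumptions. The main results are stated and proved in Section 3, and Section 4 applies them to the usual classes of Lévy processes.

## 2. ASSUMPTIONS AND PROBLEM FORMULATION

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. Let $L$ be an $(\mathcal F_t)$-Lévy process in $\mathbb R^n$ with generator

$$\mathcal A\psi(x)=d_0\cdot\nabla\psi(x)+\tfrac12\operatorname{tr}(\Sigma D^2\psi(x))+\int\big[\psi(x+z)-\psi(x)-1_{|z|\le1}\,z\cdot\nabla\psi(x)\big]\nu(dz).$$

The filtration may be the one generated by $L$, or a larger one. By [17, Theorem 21.9], $\xi\cdot L$ has bounded variation exactly when $\xi$ belongs to the linear space

$$\mathcal B=\Big\{\xi\in\mathbb R^n:\ \Sigma\xi=0,\ \int_{|z|\le1}|\xi\cdot z|\,\nu(dz)<\infty\Big\}. \tag{2.1}$$

**Notation.** We write $\partial_e=e\cdot\nabla$, and $\Pi_E$ for the orthogonal projection onto a subspace $E$. A modulus is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. Constants $C$ depend only on $T$, the law of $L$ and the bounds in the assumptions.

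**Definition 2.1.** Let $A$ be a nonempty compact metric space. The set $\mathcal U$ of admissible controls consists of all progressively measurable $A$-valued processes.

Assumption (H1) is always in force. The other two are used only where stated.

**(H1)** The functions $\varphi,\eta$ take values in a closed ball $Y\subset\mathbb R^d$. The functions $b(t,x,a)$, $f(t,x,y,a)$, $g(x,y)$, $\varphi(x)$ and $\eta(x)$, where $y\in Y$, are bounded and continuous, together with their derivatives in $(t,x,y)$ up to order two.

**(H2)** $A$ is a compact convex subset of a Euclidean space and $b=b_0(t,x)+b_1(t,x)a$. The functions $b_0,b_1,f$ are $C_b^2$ in all variables, and $f_{aa}\ge c_0I$ for some $c_0>0$.

**(H3)** $f=f_0(t,x,a)+F(t,y)$ and $g=g_0(x)+G(y)$, where $F(t,\cdot)$ and $G$ are convex on $Y$.

None of these assumptions involves convexity in $x$. Problems without mean-field terms satisfy (H3).

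Let $u\in\mathcal U$ have state $x$. Put

$$m_t=\mathbb E[\varphi(x_t)],\quad \lambda_t=\mathbb E[f_y(t,x_t,m_t,u_t)],\quad \bar m=\mathbb E[\eta(x_T)],\quad \bar\lambda=\mathbb E[g_y(x_T,\bar m)].$$

These quantities are bounded, and $m$ is Lipschitz by Itô's formula, uniformly in $u$. Define

$$\tilde f(t,x,a)=f(t,x,m_t,a)+\lambda_t\cdot\varphi(x),\qquad \tilde g(x)=g(x,\bar m)+\bar\lambda\cdot\eta(x).$$

For $v\in\mathc{U}$, let $J_u(v)$ be the classical cost with running cost $\tilde f$ and terminal cost $\tilde g$. Under (H3), convexity of $F$ and $G$ gives

$$J(v)-J(u)\ge J_u(v)-J_u(u),\qquad v\in\mathcal U. \tag{2.2}$$

The Hamiltonian and its minimum are

$$H(t,x,a,p)=b(t,x,a)\cdot p+\tilde f(t,x,a),\qquad \hat H(t,x,p)=\min_{a\in A}H(t,x,a,p).$$

The adjoint process is the unique bounded càdlàg solution of the linear equation

$$p_t=\mathbb E\Big[\nabla\tilde g(x_T)+\int_t^TH_x(s,x_s,u_s,p_s)\,ds\ \Big|\ \mathcal F_t\Big]. \tag{2.3}$$

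This is the adjoint equation of [4] for additive noise, written without a martingale representation.

**Definition 2.2.** The *defect* of $u$ is

$$\mathcal G(u)=\mathbb E\int_0^T\big[H(t,x_t,u_t,p_t)-\hat H(t,x_t,p_t)\big]dt .$$

The control $u$ is an *extremal* if $\mathcal G(u)=0$.

Optimal controls are extremals, by the usual spike variation. Under (H2), being an extremal is equivalent to the variational inequality of [4, Theorem 3.2].

**Remark 2.3.** Noise cannot replace convexity in the mean. Take $n=1$, $A=[-1,1]$, $b=a$, $f=a^2/2$, $\eta=\tanh$ and $g=-k(y-y_0)^2$, where $y_0=\mathbb E[\eta(x_0+L_T)]$. For every $L$, the control $u=0$ is an extremal with $p=0$. For large $k$, the control $u=1$ has a smaller cost.

## 3. THE STOCHASTIC MAXIMUM PRINCIPLE WITHOUT CONVEXITY IN THE STATE

### 3.1. Sufficient conditions of optimality: drift in one direction

Our first main result holds for every Lévy process.

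**Theorem 3.1.** *Let $e$ be a unit vector. Consider all problems which satisfy (H1) and whose drift $b$ takes values in $\mathbb Re$. The following statements are equivalent.*

*(a) $e$ is orthogonal to $\mathcal B$.*

*(b) In each of these problems, every extremal $u$ minimizes $J_u$ over $\mathcal U$.*

*(c) In each of these problems which satisfies (H3), every extremal minimizes $J$ over $\mathcal U$.*

*For $n=1$, statement (a) says that $L$ has unbounded variation.*

By (2.2), (b) implies (c). That (c) implies (a) is shown in Section 3.2. To prove that (a) implies (b), we need three lemmas, which hold for drifts in arbitrary directions.

Fix $u$ and write $\hat H=\hat H_0+\lambda_t\cdot\varphi(x)$. The function $\hat H_0$ is a minimum of functions satisfying the following bounds, so it satisfies them in the sense of distributions:

$$\begin{gathered}|\hat H_0|+|\partial_t\hat H_0|+|\nabla_x\hat H_0|\le C(1+|p|),\qquad|\nabla_p\hat H_0|\le C,\\ (\xi\cdot\nabla_x+\xi'\cdot\nabla_p)^2\hat H_0\le C(1+|p|)|\xi|^2+C|\xi||\xi'|.\end{gathered}\tag{3.1}$$

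Extend the data constantly in time outside $[0,T]$. Mollify $\hat H_0,\lambda,\varphi,\tilde g$ at scale $\varepsilon\le1$, which preserves (3.1). Put $\hat H^\varepsilon=\hat H_0^\varepsilon+\lambda^\varepsilon\cdot\varphi^\varepsilon$ and $\mathcal A_\varepsilon=\mathcal A+\varepsilon\Delta$, and consider

$$\partial_tV^\varepsilon+\mathcal A_\varepsilon V^\varepsilon+\hat H^\varepsilon(t,x,\nabla V^\varepsilon)=0,\qquad V^\varepsilon(T,\cdot)=\tilde g^\varepsilon. \tag{3.2}$$

For $s\le T$, the semigroup $e^{s\mathcal A_\varepsilon}$ maps $C_b^k$ into $C_b^{k+1}$ with norm at most $C_k(\varepsilon s)^{-1/2}$. Since $\hat H^\varepsilon$ is globally Lipschitz in $p$, Duhamel's formula gives a smooth solution whose derivatives of every order are bounded.

In maximum principle arguments for (3.2), we may assume that suprema over $x$ are attained. Indeed, translate $V^\varepsilon$ and $\hat H^\varepsilon$ along a maximizing sequence and apply the Arzelà–Ascoli theorem. The limits solve an equation of the same form with the same bounds.

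**Lemma 3.2.** *There are constants $M,K$, independent of $\varepsilon$ and $u$, such that*

$$|V^\varepsilon|+|\nabla V^\varepsilon|+|\partial_tV^\varepsilon|+|\mathcal A_\varepsilon V^\varepsilon|\le M,\qquad D^2V^\varepsilon\le KI .$$

**Proof.** Let $\mathcal L=\partial_t+\mathcal A_\varepsilon+\hat H_p^\varepsilon(t,x,\nabla V^\varepsilon)\cdot\nabla$. By (3.1), $|\mathcal L\,\partial_iV^\varepsilon|\le C(1+|\nabla V^\varepsilon|)$. The maximum principle and Gronwall's lemma bound $\nabla V^\varepsilon$, and then $V^\varepsilon$.

The function $v=\partial_tV^\varepsilon+\lambda^\varepsilon\cdot\varphi^\varepsilon=-\mathcal A_\varepsilon V^\varepsilon-\hat H_0^\varepsilon$ satisfies

$$\mathcal Lv=-\partial_t\hat H_0^\varepsilon+\lambda^\varepsilon\cdot\mathcal L\varphi^\varepsilon .$$

The right side and $v(T,\cdot)$ are bounded uniformly in $\varepsilon$. Hence so are $v$, $\partial_tV^\varepsilon$ and $\mathcal A_\varepsilon V^\varepsilon$.

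Finally, let $k(t)=C'e^{C'(T-t)}$ with $C'$ large. Suppose that, going backwards from $T$, the supremum of $\partial_\xi^2V^\varepsilon$ over $x$ and unit vectors $\xi$ first reaches $k(t)$ at $(t,x,\xi)$. At this point $D^2V^\varepsilon\xi=k(t)\xi$. Differentiating (3.2) twice and using (3.1), we get

$$-k'(t)\le-\partial_t\partial_\xi^2V^\varepsilon\le C(1+k(t)).$$

This is false for large $C'$. □

Unbounded variation enters through the next lemma.

**Lemma 3.3.** *Let $Q=Kh-\nabla V^\varepsilon(t,x+h)+\nabla V^\varepsilon(t,x)$. Then*

$$\int_{|z|\le1}(|Q\cdot z|-Q\cdot h)^+\nu(dz)\le C,\qquad Q\cdot\Sigma Q\le C\,Q\cdot h. \tag{3.3}$$

*Consequently, if $E\perp\mathcal B$, the functions $\Pi_E\nabla V^\varepsilon(t,\cdot)$ have a common modulus of continuity. It depends only on $M$, $K$ and the law of $L$.*

**Proof.** The function $U=K|x|^2/2-V^\varepsilon(t,\cdot)$ is convex. Put $B(x,z)=U(x+z)-U(x)-z\cdot\nabla U(x)\ge0$. The drift and the large jumps make bounded contributions to $\mathcal A_\varepsilon V^\varepsilon$, so Lemma 3.2 gives

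$$\operatorname{tr}(\Sigma D^2U(x))+\int_{|z|\le1}B(x,z)\,\nu(dz)\le C .$$

We have $Q=\nabla U(x+h)-\nabla U(x)$. Comparing $U$ with its tangent planes at $x$ and $x+h$ shows that

$$B(x,z)\ge Q\cdot z-Q\cdot h,\qquad B(x+h,z)\ge-Q\cdot z-Q\cdot h .$$

This proves the first inequality in (3.3). For the second, write $Q=Nh$ with $N=\int_0^1D^2U(x+sh)\,ds\ge0$. The Cauchy–Schwarz inequality gives $Q\cdot\Sigma Q\le\operatorname{tr}(\Sigma N)\,h\cdot Nh$.

Now let $(h_j,Q_j)$ satisfy (3.3), with $h_j\to0$ and $Q_j\to Q_\infty$. By Fatou's lemma $Q_\infty\in\mathcal B$, so $\Pi_EQ_\infty=0$. Since $|Q|\le K|h|+2M$, the last assertion follows by compactness. □

**Lemma 3.4.** *Suppose that $b$ takes values in a subspace $E$, and that the functions $\Pi_E\nabla V^\varepsilon(t,\cdot)$ have a common modulus $\omega$. Along a subsequence of any sequence $\varepsilon\to0$, we have $V^\varepsilon\to V$ and $\Pi_E\nabla V^\varepsilon\to w$ locally uniformly, and $w$ is the gradient of $V$ along $E$.*

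*If $dX_t=\beta_tdt+dL_t$, with $\beta$ bounded, progressively measurable and $E$-valued, then*

$$V(t,X_t)-\int_0^t\big[\beta_s\cdot w(s,X_s)-\hat H(s,X_s,w(s,X_s))\big]ds\quad\text{is a martingale}. \tag{3.4}$$

*In particular, for $v\in\mathcal U$ with state $x^v$, and $w_t=w(t,x_t^v)$,*

$$J_u(v)=V(0,x_0)+\mathbb E\int_0^T\big[H(t,x^v_t,v_t,w_t)-\hat H(t,x^v_t,w_t)\big]dt. \tag{3.5}$$

**Proof.** Lemma 3.2 gives a convergent subsequence of $V^\varepsilon$. A derivative along a unit vector of $E$ differs from the difference quotient of step $r$ by at most $\omega(r)$. So these derivatives converge too.

The function $\hat H$ depends on $p$ only through $\Pi_Ep$. Let the subscript $\tau$ denote mollification in $x$ at scale $\tau$. Mollifying (3.2) and letting $\varepsilon\to0$, we obtain

$$\partial_tV_\tau+\mathcal AV_\tau+\big[\hat H(t,\cdot,w(t,\cdot))\big]_\tau=0\qquad\text{for a.e. }t. \tag{3.6}$$

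Apply Itô's formula to $V_\tau(t,X_t)$ and let $\tau\to0$. Since $V$, $w$ and $\hat H(t,\cdot,w)$ are uniformly continuous in $x$, uniformly in $t$, we get (3.4). Taking expectations gives (3.5). □

**Proof that (a) implies (b) in Theorem 3.1.** Let $u$ be an extremal. Lemmas 3.3 and 3.4 apply with $E=\mathbb Re$, and we identify $w$ with the scalar $\partial_eV$. Write $b=\beta e$ and set

$$h(t,x,q)=\hat H(t,x,qe),\quad q_t=e\cdot p_t,\quad\beta_t=\beta(t,x_t,u_t),\quad\zeta_t=e\cdot H_x(t,x_t,u_t,p_t).$$

Then $q_t+\int_0^t\zeta_sds$ is a martingale. We shall prove that

$$q_t=w(t,x_t)\quad\text{a.s., for every }t. \tag{3.7}$$

The integrand in (3.5) is nonnegative, and (3.7) makes it vanish for $v=u$. So (3.7) proves (b).

*Step 1. A perturbed problem.* For $\mu,\sigma\in[0,1]$, put $j_t=\sigma(1+T-t)$ and replace $(\beta,\tilde f)$ by $(\beta-\mu,\tilde f+j_t\beta)$. The minimized Hamiltonian becomes $h(t,x,q+j_t)-\mu q$. The three lemmas hold for all these problems, with the same $K$ and $\omega$.

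Fix a small $\mu>0$ and take $\sigma=(2K+1)\mu$. Let $V^\mu$ and $w^\mu$ be limits for this problem, along a subsequence of the sequence defining $V$. The maximum principle for (3.2) gives $|V^\mu-V|\le C\mu$. Hence $|w^\mu-w|\le2\omega(r)+C\mu/r$ for every $r>0$. Therefore

$$v:=w^\mu+j_t\longrightarrow w\quad\text{uniformly as }\mu\to0. \tag{3.8}$$

*Step 2. The barriers.* For fixed $t$ and a fixed outcome, let $z_0=(0,q_t)\in\mathbb R^2$. For $z=(y,q)$ define

$$\Psi(z)=h(t,x_t,q_t)+\zeta_ty+\beta_t(q-q_t)-h(t,x_t+ye,q)+C_1|z-z_0|^2 .$$

The process $q_t$ is bounded, and $h$ is a minimum of functions with locally uniformly bounded second derivatives. We can therefore choose deterministic $C_1,C_2$ so that $\Psi$ is convex and $C_2$-Lipschitz on the unit disc about $z_0$. Since $u$ is an extremal, we may also arrange that, $dt\otimes d\mathbb P$-a.e.,

$$\Psi\ge0=\Psi(z_0)\quad\text{on this disc}. \tag{3.9}$$

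Choose $\theta\in(0,1/2]$ with $2(C_1+C_2)\theta\le\mu$. For $r_0>0$, put

$$c(r)=\theta r\log(r/r_0),\qquad r\in[r_-,r_+],$$

where the endpoints are defined by $c'(r_-)=-1/\theta$ and $c'(r_+)=K+1$. The property we need is that tangent and secant slopes nearly agree:

$$c'(r)=c(r)/r+\theta. \tag{3.10}$$

The endpoints and the maximum of $|c|$ are proportional to $r_0$. Take $r_0$ so small that, on $[r_-,r_+]$,

$$r+|c(r)|\le\theta/4,\qquad \|D^2\tilde g\|_\infty\, r+|c(r)|\le\sigma .$$

Then take $\rho,\delta>0$ with $\rho+\delta+\omega(\rho)\le\theta r_-$. Define

$$\psi(t,x)=\frac{V^\mu(t,x+\rho e)-V^\mu(t,x)}\rho+j_t,$$

$$Y^r_t=q_t-\psi(t,x_t-re)-c(r),\qquad N_t=\max_{r_-\le r\le r_+}Y_t^r .$$

Thus $\psi(t,x)$ is the mean of $v(t,\cdot)$ on the segment $[x,x+\rho e]$. Our choices give $N_T\le0$.

Let $v_1,v_2$ be the values of $v$ at $(t,x_t-re)$ and $(t,x_t-re+\rho e)$. Let $h_1,h_2$ be the values of $h(\cdot,\cdot,v)$ at the same points. Put

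$$s=(v_2-v_1)/\rho=\partial_e\psi(t,x_t-re).$$

By Lemma 3.2, $s\le K$. Applying (3.4) for the perturbed problem to two translates of $x_t$, we see that $Y^r_t-\int_0^td^r_{t'}\,dt'$ is a martingale, where

$$d_t^r=\sigma-\mu s+\frac{h_2-h_1}\rho-\zeta_t-\beta_ts. \tag{3.11}$$

This drift is continuous in $r$ and bounded by a deterministic constant $D$.

*Step 3. If $0\le N_t\le\delta$ and $r$ attains the maximum, then $d^r_t\ge0$, $dt\otimes d\mathbb P$-a.e.*

The derivative of $Y_t^r$ in $r$ is $s-c'(r)$. Since $s\le K$, the maximum is not attained at $r_+$. At an interior maximum, (3.10) gives $s=c(r)/r+\theta$. At a maximum in $r_-$, both $s$ and $c(r)/r$ are at most $-1/\theta$. In either case, the angle between $(1,s)$ and $(r,c(r))$ is at most $\theta$.

Put $z_1=(-r,v_1)$ and $z_2=(-r+\rho,v_2)$. Then

$$z_2-z_1=\rho(1,s),\qquad z_0-z_1=(r,q_t-v_1),\qquad|q_t-v_1-c(r)|\le\delta+\omega(\rho)\le\theta r .$$

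So the angle between $z_2-z_1$ and $z_0-z_1$ is at most $2\theta$. Moreover, $|z_2-z_1|\le\theta r_-\le|z_0-z_1|$ and $|z_i-z_0|\le\theta$ for $i=1,2$. It follows that $z_2$ lies within distance $2\theta|z_2-z_1|$ of the segment $[z_1,z_0]$.

By convexity and (3.9), $\Psi\le\Psi(z_1)$ on this segment. Therefore

$$\begin{aligned}h_2-h_1-\rho\zeta_t-\rho\beta_ts&=\Psi(z_1)-\Psi(z_2)-C_1\big(|z_1-z_0|^2-|z_2-z_0|^2\big)\\&\ge-2(C_1+C_2)\theta\,|z_2-z_1|\ \ge\ -\mu\rho(1+|s|).\end{aligned}$$

On the other hand, $s\le K$ gives $\sigma-\mu s=\mu(2K+1-s)\ge\mu(1+|s|)$. By (3.11), $d^r_t\ge0$.

*Step 4. $N_t\le0$ a.s., for every $t$.*

Suppose that $N_{t_1}\le0$ a.s., and let $t_0\in[0,t_1]$ satisfy $t_1-t_0\le\delta/D$. For $t\in[t_0,t_1]$,

$$Y^r_t=\mathbb E\Big[Y^r_{t_1}-\int_t^{t_1}d^r_{t'}dt'\ \Big|\ \mathcal F_t\Big]\le\delta ,$$

so $N_t\le\delta$. Take a partition $(\tau_i)$ of $[t_0,t_1]$, and let $r_i$ be the smallest maximizer at time $\tau_i$. It is $\mathcal F_{\tau_i}$-measurable, and

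$$\mathbb E[N^+_{\tau_{i+1}}]\ge\mathbb E\big[1_{N_{\tau_i}>0}\,Y^{r_i}_{\tau_{i+1}}\big]=\mathbb E[N^+_{\tau_i}]+\mathbb E\int_{\tau_i}^{\tau_{i+1}}1_{N_{\tau_i}>0}\,d^{r_i}_t\,dt .$$

Sum over $i$ and let the mesh tend to zero. Let $t$ be a continuity time of $(x,q)$, with $\tau_i\le t<\tau_{i+1}$. Along any subsequence on which $N_{\tau_i}>0$, we have $N_t\ge0$, and every limit point of $r_i$ is a maximizer at $t$. By Step 3, the integrand has a nonnegative lower limit almost everywhere. Fatou's lemma gives $\mathbb E[N_{t_0}^+]\le\mathbb E[N^+_{t_1}]=0$. Starting from $T$, finitely many repetitions cover $[0,T]$.

*Step 5. Conclusion.* Take $r=r_-$. Since $c(r_-)<0$, Step 4 yields $q_t\le v(t,x_t)+\omega(r_-)$. Let $r_0\to0$ and then $\mu\to0$. By (3.8), $q_t\le w(t,x_t)$. The same argument with $-e$ in place of $e$ gives the opposite inequality. This proves (3.7). □

### 3.2. Necessity of unbounded variation

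The next proposition completes the proof of Theorem 3.1. It uses a monotone iteration, a device familiar from submodular games [8].

**Proposition 3.5.** *Let $\xi\in\mathcal B$ and $\xi\cdot e=1$. For every $T>0$ there are $R>0$, $g\in C_b^\infty(\mathbb R^n)$ and $x_0$ such that the problem with*

$$A=[-R,R],\qquad b=ae,\qquad f=a^2/2$$

*and terminal cost $g(x_T)$ has an extremal which is not optimal. These data satisfy (H1)–(H3).*

**Proof.** The process $S=\xi\cdot L$ has bounded variation, so $S_t/t$ has a finite limit a.s. as $t\downarrow0$ [17, Theorem 43.20]. We can thus choose $R$ so that the event

$$\Gamma=\{|S_t|\le Rt/8\ \text{ for all }t\le T\}$$

has probability at least $6/7$. By independence of increments, $\mathbb P(\Gamma\mid\mathcal F_t)\ge6/7$ on $\Gamma$.

Choose an odd $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le R$, $\chi'\ge-1/T$ and $\chi=R$ on $[RT/4,3RT/4]$. Let $g(x)=-\int_0^{\xi\cdot x}\chi$, and let $x_0=ye$ with $|y|\le RT/8$. For a bounded random variable $Z$, put

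$$\mathcal TZ=\int_0^T\mathbb E[Z\mid\mathcal F_t]\,dt,\qquad\mathcal RZ=\int_0^Tk(t)\,\mathbb E[Z\mid\mathcal F_t]\,dt,\qquad k(t)=(2-t/T)^{-2}.$$

We have $\mathcal R1=T/2$. The tower property and the identity $k(t)+T^{-1}\big[(T-t)k(t)+\int_t^Tk\big]=1$ give

$$(I+T^{-1}\mathcal T)\mathcal R=\mathcal T. \tag{3.12}$$

The map

$$\mathcal S(Z)=\mathcal R\big[\chi(y+S_T+Z)+Z/T\big]$$

preserves order, maps $\{|Z|\le RT\}$ into itself, and is continuous under bounded a.s. convergence.

Let $Z_0=RT/2$ on $\Gamma$ and $Z_0=-RT$ elsewhere. For $Z=Z_0$, the expression in brackets equals $3R/2$ on $\Gamma$ and is at least $-2R$ everywhere. So on $\Gamma$,

$$\mathcal S(Z_0)\ge\frac T2\Big(\frac67\cdot\frac{3R}2-\frac{2R}7\Big)=\frac{RT}2 .$$

Hence $\mathcal S(Z_0)\ge Z_0$, and the iterates increase to a fixed point $Z^+$ with $\mathbb E[Z^+]\ge\mathbb E[Z_0]>0$. Starting from $-Z_0$, we likewise get a fixed point $Z^-$ with $\mathbb E[Z^-]<0$.

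Set $u_t^\pm=\mathbb E[\chi(y+S_T+Z^\pm)\mid\mathcal F_t]\in A$. By (3.12), $Z^\pm=\int_0^Tu_t^\pm dt$. The adjoint process of $u^\pm$ is therefore $p_t=-u_t^\pm\xi$. The Hamiltonian $a^2/2-au_t^\pm$ is minimal at $a=u^\pm_t$, so both controls are extremals.

The optimal cost is a Lipschitz function of $y$. Choose $y$ to be a point where it is differentiable. With the control $u^\pm$ held fixed, the derivative of the cost in $y$ is $-\mathbb E[Z^\pm]/T$. For an optimal control, this must equal the derivative of the optimal cost. The two numbers have opposite signs, so at least one of $u^\pm$ is not optimal. □

### 3.3. Sufficient conditions of optimality: general drift

For drifts in several directions we use the following condition on the noise. Roughly, it asks that the jumps fill curves of length at least $r$ at a rate which is not integrable in $r$.

**(L)** There are $\kappa\in(0,1]$ and a nonincreasing $\Lambda:(0,\infty)\to[0,\infty)$ with $\int_0^1\Lambda(r)\,dr=\infty$ such that the following holds. For each unit vector $e\in\ker\Sigma$ and each $r>0$, there is a measure $\Theta$ of mass at least $\Lambda(r)$ on Lipschitz curves $\gamma:[0,1]\to\mathbb R^n$, with

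$$\int\!\!\int_0^1\delta_{\gamma(s)}\,ds\,\Theta(d\gamma)\le\nu,$$

and $\Theta$-almost every curve satisfies

$$\operatorname{Lip}\gamma\ge r,\qquad|e\cdot(\gamma(1)-\gamma(0))|\ge\kappa\operatorname{Lip}\gamma .$$

The condition is void if $\Sigma$ is invertible. It is verified for the standard jump models in Section 4.

**Theorem 3.6.** *Assume (H1), (H2) and (L). Then, for every $u\in\mathcal U$,*

$$J_u(u)-\inf_{\mathcal U}J_u\le C\,\mathcal G(u). \tag{3.13}$$

*If (H3) also holds, there is a unique optimal control, and*

$$J(u)-\inf_{\mathcal U}J\le C\,\mathcal G(u).$$

*In particular, every extremal then coincides with the optimal control.*

Under (H2), the minimizer $\hat a(t,x,p)$ of $H$ is unique and is Lipschitz in $(x,p)$ for bounded $p$. The same holds for $\hat H_p=b(t,x,\hat a)$ and $\hat H_x=H_x(t,x,\hat a,p)$. Let $C_0\ge1$ be a common Lipschitz constant for their mollifications on $\{|p|\le M\}$. The main step is the following estimate.

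**Lemma 3.7.** *Under (H1), (H2) and (L), $\nabla V^\varepsilon(t,\cdot)$ is Lipschitz, uniformly in $t$, $\varepsilon$ and $u$.*

**Proof.** Replacing $\Lambda(r)$ by $r^{-1}\int_r^{2r}\Lambda1_{(0,1]}$, we may assume that $\Lambda$ is continuous and vanishes on $[1,\infty)$. Put

$$N=\frac8\kappa,\qquad c=\frac{\kappa^3}{4096\,C_0},\qquad\Phi(s)=\int_0^s\min\{K_1,c\Lambda(Ns')\}\,ds' .$$

The constants are chosen in the following order. First take $K_0\ge1+K+\|D^2\tilde g\|_\infty$, large enough for Step 2 below. Next take $s_0>0$ with $c\Lambda(Ns_0)\ge K_0$. Finally take $K_1\ge K_0$ with $\Phi(s_0)>2M$, which is possible because $\int_0^1\Lambda=\infty$. The function $\Phi$ is concave, bounded and $C^1$, and $\Phi'\ge K_0$ on $[0,s_0]$.

Write $w=\nabla V^\varepsilon$ in this proof. We claim that, for every $\delta>0$,

$$|w(t,x+h)-w(t,x)|<\Phi(|h|+\delta). \tag{3.14}$$

Letting $\delta\to0$ then gives the Lipschitz constant $K_1$.

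*Step 1. The first contact.* At $t=T$, (3.14) holds with a uniform gap. Suppose that equality first occurs, going backwards, at $(t,x,h)$. Then $h\neq0$ and $s:=|h|+\delta<s_0$. Put

$$P(z)=w(t,x+z+h)-w(t,x+z),\qquad P=P(0),\qquad\hat P=P/|P| .$$

We have $|P(z)|\le|P|=\Phi(s)$ and $|P|\ge K_0|h|$. The function $\hat P\cdot w$ has the same gradient at $x$ and $x+h$, and this gradient has norm $\Phi'(s)$. Differentiating (3.2) gives

$$\partial_tw+\mathcal A_\varepsilon w+(\hat H^\varepsilon_p\cdot\nabla)w+\hat H^\varepsilon_x=0 .$$

Subtract the equations at $x+h$ and $x$, and take the scalar product with $\hat P$. The time derivative and the second order terms are nonpositive at the contact. We obtain

$$\mathcal D:=\int\hat P\cdot(P-P(z))\,\nu(dz)\le C_0(|h|+|P|)(\Phi'(s)+1)\le4C_0|P|\,\Phi'(s). \tag{3.15}$$

The integrand is nonnegative. More precisely, $|P(z)|\le|P|$ implies

$$\hat P\cdot(P-P(z))\ge\frac{|P-P(z)|^2}{2|P|}. \tag{3.16}$$

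*Step 2. The direction of $P$.* Apply (3.3) with $Q=Kh-P$, and use $|h|\le|P|/K_0$. This gives $\hat P\cdot\Sigma\hat P\le C/K_0$. For large $K_0$, we get a contradiction if $\Sigma$ is invertible. Otherwise, for large $K_0$, there is a unit vector $e\in\ker\Sigma$ with $|\hat P-e|\le\kappa/2$.

*Step 3. A lower bound for $\mathcal D$.* The function $S(s)=\Phi(s)/s$ is continuous and nonincreasing, and it tends to $0$ at infinity. Choose $r$ with $S(2r)=\kappa S(s)/8$. Then $2r>s$, and $\Phi(2r)\ge\Phi(s)$ gives $r\ge4s$.

Let $\gamma$ be one of the curves that (L) provides for $e$ and $r$. Put $\ell=\operatorname{Lip}\gamma$ and $k=\gamma(1)-\gamma(0)$. Then $|P\cdot k|\ge\kappa\ell|P|/2$. Since $P(z)$ is the gradient of $V^\varepsilon(t,x+z+h)-V^\varepsilon(t,x+z)$, we have

$$\int_0^1P(\gamma(\tau))\cdot\gamma'(\tau)\,d\tau=\int_0^1h\cdot\big[w(t,x+\gamma(1)+\tau h)-w(t,x+\gamma(0)+\tau h)\big]d\tau .$$

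The absolute value of the right side is at most

$$|h|\,\Phi(|k|+\delta)\le2\ell s\,S(2\ell)\le\kappa\ell|P|/4.$$

Hence $\int_0^1|P-P(\gamma(\tau))|\,d\tau\ge\kappa|P|/4$. By (3.16), Jensen's inequality and (L),

$$\mathcal D\ge\frac{\kappa^2}{32}\,|P|\,\Lambda(r). \tag{3.17}$$

*Step 4. The contradiction.* We show that $\Phi'(s)\le16c\Lambda(r)/\kappa$. If $r/N\le s$, then $\Phi'(s)\le\Phi'(r/N)\le c\Lambda(r)$. If $r/N>s$, concavity gives $\Phi(2r)\le S(s)\,r/N+2rc\Lambda(r)$, that is,

$$\frac\kappa8S(s)\le\frac\kappa{16}S(s)+c\Lambda(r).$$

The desired bound follows because $\Phi'(s)\le S(s)$. Now (3.17) yields $\mathcal D\ge8C_0|P|\Phi'(s)$, which contradicts (3.15). □

**Proof of Theorem 3.6.** Lemma 3.4 applies with $E=\mathbb R^n$, and $w=\nabla V$ is Lipschitz in $x$. So is the feedback $\alpha(t,x)=\hat a(t,x,w(t,x))$. Its closed loop equation has a strong solution. By (3.5), the resulting control $\bar u$ minimizes $J_u$, with cost $V(0,x_0)$.

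Differentiating (3.6) in $x$ and using the Lipschitz bounds, we find

$$\partial_tw_\tau+\mathcal Aw_\tau+(b(t,x,\alpha)\cdot\nabla)w_\tau+H_x(t,x,\alpha,w)=O(\tau)$$

uniformly. Put $y_t=p_t-w(t,x_t)$ and $\alpha_t=\alpha(t,x_t)$. Apply Itô's formula to $w_\tau(t,x_t)$, subtract the result from (2.3) and let $\tau\to0$. This gives

$$|y_t|\le C\,\mathbb E\Big[\int_t^T(|y_s|+|u_s-\alpha_s|)\,ds\ \Big|\ \mathcal F_t\Big].$$

Let $\pi_t\ge0$ be the integrand in the definition of $\mathcal G(u)$. Strong convexity gives $|u_t-\hat a(t,x_t,p_t)|^2\le2\pi_t/c_0$. Hence $|u_t-\alpha_t|\le C(\sqrt{\pi_t}+|y_t|)$, and Gronwall's lemma yields $\mathbb E|y_t|^2\le C\mathcal G(u)$. Moreover,

$$H(t,x_t,u_t,w(t,x_t))-\hat H(t,x_t,w(t,x_t))\le\pi_t+C|u_t-\alpha_t|\,|y_t| .$$

Together with (3.5), this proves (3.13). Under (H3), the estimate for $J$ follows from (2.2).

It remains to prove existence and uniqueness under (H3). By (3.5) and strong convexity,

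$$J_u(v)-J_u(\bar u)\ge\frac{c_0}2\,\mathbb E\int_0^T|v_t-\alpha(t,x_t^v)|^2dt .$$

Since $\alpha$ is Lipschitz, Gronwall's lemma turns this into

$$\mathbb E\int_0^T|v_t-\bar u_t|^2dt\le C\,(J_u(v)-J_u(\bar u)). \tag{3.18}$$

Under (H3), the functional $J_u$ is determined by $(m,\bar m)$. The same formulas define it for every $\bar m\in Y$ and every $Y$-valued curve $m$ with the Lipschitz bound of Section 2, and the estimates above still apply. These pairs form a compact convex set in the uniform norm.

The functional depends continuously on $(m,\bar m)$, uniformly in $v$. By (3.18), so does its minimizer in $L^2(dt\otimes d\mathbb P)$, and so do the moments of the minimizing state. Schauder's theorem gives a control $u^*$ which minimizes $J_{u^*}$. By (2.2) and (3.18), $u^*$ is the unique minimizer of $J$. □

## 4. AN APPLICATION TO ROTATION INVARIANT AND STABLE-LIKE NOISE

We call $\nu$ *stable-like* if its restriction to the unit ball lies between two positive multiples of

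$$k(s)\,ds\,\varsigma(d\theta),\qquad z=s\theta,\quad0<s\le1,\quad|\theta|=1,$$

where $k\ge0$ is nonincreasing and $\varsigma$ is a finite measure. The measure $\varsigma$ may be atomic or nonsymmetric, and no scaling property of $k$ is required.

**Theorem 4.1.** *Suppose that $n=1$, or that $\nu$ is rotation invariant, or that $\nu$ is stable-like. Let $\Sigma$ be arbitrary. The following statements are equivalent.*

*(a) In every problem satisfying (H1)–(H3), every extremal is optimal.*

*(b) $\xi\cdot L$ has unbounded variation for every $\xi\neq0$.*

**Proof.** Proposition 3.5 shows that (a) implies (b). For $n=1$, the converse is contained in Theorem 3.1. So let $n\ge2$ and $\mathcal B=\{0\}$. By Theorem 3.6 it is enough to verify (L), and we may assume that $\ker\Sigma\ne\{0\}$.

Suppose that $\nu$ is rotation invariant. Then $\int_{|z|\le1}|z|\,\nu(dz)=\infty$. The uniform law on the sphere of radius $\ell$ is the average, over a uniform random rotation $O$, of the uniform laws on the half circles

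$$\gamma(s)=\ell\,O(\cos\pi s,\sin\pi s,0,\dots,0).$$

Such a curve has Lipschitz constant $\pi\ell$. With a probability $c_n>0$ that does not depend on $e$, it satisfies $|e\cdot(\gamma(1)-\gamma(0))|\ge\ell$. So (L) holds with $\kappa=1/\pi$ and $\Lambda(r)=c_n\,\nu(|z|\ge r)$.

Suppose now that $\nu$ is stable-like. Then $\int_0^1sk(s)\,ds=\infty$, and $\int|e\cdot\theta|\,\varsigma(d\theta)>0$ for every unit vector $e\in\ker\Sigma$. By compactness, there is $\kappa\in(0,1]$ such that $\varsigma(|e\cdot\theta|\ge\kappa)\ge\kappa$ for all these $e$.

Write $k(s)=\mu((s,1])$ a.e., for a measure $\mu$ on $(0,1]$. Then $k(s)\,ds\,\varsigma(d\theta)$ is the mixture of the uniform laws on the segments $[0,\ell\theta]$, with weights $\ell\,\mu(d\ell)\,\varsigma(d\theta)$. Thus (L) holds with $\Lambda(r)$ a positive multiple of $\int_{[r,1]}\ell\,\mu(d\ell)$, and this integral is at least $rk(r)$ a.e. □

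**Remark 4.2.** The following examples have no Gaussian part.

(i) For a nondegenerate $\alpha$-stable process in $\mathbb R^n$ with any spectral measure, statement (a) holds exactly when $\alpha\ge1$. This includes independent Cauchy coordinates.

(ii) Let the support of $\varsigma$ span $\mathbb R^n$, and let $k(s)$ be comparable to $s^{-2}(\log(1/s))^{-\gamma}$ near $0$. Then (a) holds exactly when $\gamma\le1$. So noise strictly weaker than Cauchy noise can be enough.

(iii) On the line, Theorem 3.1 gives sufficiency under (H1) and (H3) alone for normal inverse Gaussian noise, and for CGMY noise with index $Y\ge1$. Sufficiency fails in general for variance gamma noise and for compound Poisson noise of any intensity.

(iv) Let $n=1$, $r_j=2^{-3^j}$ and $\nu=\sum_{j\ge1}r_j^{-1}\delta_{r_j}$. The real part of the characteristic exponent at $2\pi/r_j$ is $O(r_{j+1}/r_j^2)$, which tends to $0$. So $L_t$ has no density for any $t$. Yet $L$ has unbounded variation, and Theorem 3.1 gives sufficiency.

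## 5. CONCLUSION

For drift control with additive Lévy noise and bounded $C^2$ data, unbounded variation can replace convexity in the state in the sufficient maximum principle. With additive convex mean-field terms, the criterion is exact in two settings. The first is an arbitrary Lévy process with drift in one direction, where no convexity in the control is needed. The second is a general drift under (H2), with a rotation invariant or stable-like Lévy measure.

For general drifts, we do not know whether $\mathcal B=\{0\}$ suffices without (L), or whether (H2) can be removed. Controls in the diffusion or jump coefficients, which occur in the portfolio problem of [4], are outside the scope of our results.
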